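\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccdot}{\,\cdot\,}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Overlap and Volume to count the slow modes of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Johndrow and Mattingly \cite{JM} compare a Markov kernel $\P$ with an
approximation $\P_\epsilon$ through two numbers: the one-step error
$\epsilon$, and the mass $\alpha$ which every row of one kernel shares with
every row of the other. They take $\epsilon<\alpha$, where this
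``cross-Doeblin'' condition implies the usual Doeblin condition. Yet their
bound $\epsilon/(\alpha+\epsilon)$ on the fraction of time the chains disagree
stays below one for $\epsilon\geq\alpha$, where neither chain need be ergodic.
This note asks what the condition says about each chain on its own, whatever
the ratio $\epsilon/\alpha$. The answer is that it counts the slow modes. The
$m$-th nontrivial eigenvalue of either kernel has modulus at most
\begin{align}\label{eq:rate}
  r_m = 1-\alpha+\sqrt{\frac{\alpha\epsilon}{m}}\,,
\end{align}
and the $n$-step kernel is within $\sqrt{m+1}\,r_m^n$ in total variation of a
signed kernel of rank at most $m$. No reversibility is needed, and nothing
depends on the state space. The rate is Doeblin's when $\epsilon=0$, and it
drops below one exactly when $m>\epsilon/\alpha$. Both this threshold and the
coefficient of the square root are best possible. The idea is that where
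Doeblin's condition contracts lengths, the cross-Doeblin condition contracts
$m$-dimensional volumes.

That there are only finitely many slow modes is classical \cite{YK}, and the
results of \cite{Hennion} (see also \cite{Wu}) bound the essential spectral
radius by $1-\alpha$. For reversible chains, higher eigenvalues can be
estimated by multiway Cheeger inequalities \cite{LOT,Miclo}. Without
reversibility, the closest quantitative results we know are the eigenvalue
counts for perturbed operators on Banach spaces in \cite{DHHK,Hansmann}. On a
finite state space, treating the shared mass as a $2$-summing perturbation in
\cite{Hansmann} gives $O(\alpha/\delta^3)$ eigenvalues of modulus above
$1-\alpha+\delta$. The count from \eqref{eq:rate} is $\alpha\epsilon/\delta^2$.
Our use of John's ellipsoid \cite{John} was suggested by the theory of
$2$-summing operators \cite{Konig}, and we pass from volume to rank by the
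maximal volume principle of \cite{GT}. The main new step is
Lemma~\ref{l:level}, which produces the factor $\epsilon$.

Section~\ref{sec:basic} fixes notation and recalls two classical theorems.
Section~\ref{sec:second} brings in the second chain and states the main
results. In Section~\ref{sec:ellipsoid} we state the contraction of volume.
The main results are deduced from it in Section~\ref{sec:using}, and it is
proved in Sections~\ref{sec:weights} and \ref{sec:level}.
Section~\ref{sec:sharp} gives matching examples built from projective planes,
and Section~\ref{sec:mcmc} treats samplers which mix only up to a relabeling.
One elementary lemma is proved in the Appendix.

\section{Basic contraction statements}\label{sec:basic}

Throughout, $\X$ is a Polish space, $\P$ is a Markov kernel on $\X$, and all
functions on $\X$ are bounded and measurable. For a signed measure $\nu$ we
write $[\nu]^+(\X)=\sup_{0\leq f\leq 1}\nu f$. When $\nu$ has total mass zero
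this is $\|\nu\|_{TV}$.

Since $\P1=1$, the kernel acts on complex functions modulo constants. By
\emph{$m$ nontrivial eigenvalues} of $\P$ we mean a list
$\lambda_1,\dots,\lambda_m$ of eigenvalues of this action, in which none occurs
more often than its algebraic multiplicity. For a stochastic matrix, this means
that one copy of the eigenvalue $1$ is discarded. For real $f$ let $|f|_*$ be
the radius of the smallest closed interval containing $f(\X)$.

\begin{theorem}[Doeblin, Dobrushin \cite{Dobrushin}]\label{thm:doeblin}
  If $\|\P(x,\ccdot)-\P(y,\ccdot)\|_{TV}\leq 1-a$ for all $x,y$, then
  $|\P f|_*\leq(1-a)|f|_*$, and every nontrivial eigenvalue has modulus at most
  $1-a$.
\end{theorem}

For vector valued functions, ellipsoids will take the place of intervals.

\begin{theorem}[John \cite{John}]\label{thm:john}
  A compact set $C\subset\R^m$ which lies in no affine hyperplane is contained
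  in a unique ellipsoid of least volume. If this ellipsoid is the unit ball,
  there is a probability measure $\sigma$ on finitely many unit vectors of $C$
  such that a random vector $U$ with law $\sigma$ satisfies
  \begin{align}\label{eq:john}
    \E U=0\qquad\text{and}\qquad \E\,UU^T=\tfrac1m I\,.
  \end{align}
\end{theorem}

Call $G\colon\X\to\R^m$ \emph{normalized} if the unit ball is the least
ellipsoid containing the closure of $G(\X)$. Any $F\colon\X\to\R^m$ whose range
lies in no affine hyperplane can be written as $F=AG+b$ with $G$ normalized,
and we set $\V(F)=|\det A|$. This is the volume of the least ellipsoid around
$F(\X)$ divided by that of the unit ball. For all other $F$ we set $\V(F)=0$.
When $m=1$ we have $\V(f)=|f|_*$.

\section{A second Markov chain}\label{sec:second}

Let $\P_\epsilon$ be another Markov kernel on $\X$. We use the two assumptions
of \cite{JM}, with $\epsilon>0$ and $\alpha\in(0,1)$, but impose no relation
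between these constants.

\begin{assumption}\label{a:local}
  For every $x\in\X$,
  $\|\P_\epsilon(x,\ccdot)-\P(x,\ccdot)\|_{TV}\leq\epsilon$.
\end{assumption}

\begin{assumption}\label{a:cross}
  For every $x,y\in\X$,
  $\|\P(x,\ccdot)-\P_\epsilon(y,\ccdot)\|_{TV}\leq1-\alpha$.
\end{assumption}

If $\epsilon<\alpha$, the triangle inequality lets us apply
Theorem~\ref{thm:doeblin} with $a=\alpha-\epsilon$, as in
\cite[Proposition~8]{JM}. To see what to expect in general, suppose that $m+1$
rows $\P(x_i,\ccdot)$ are carried by disjoint sets. Then
$\P_\epsilon(x_1,\ccdot)$ gives mass at least $1-\epsilon$ to the first set and
at least $\alpha$ to each of the others, so that $m\alpha\leq\epsilon$. Our
first result turns this count into a bound on the eigenvalues.

\begin{theorem}\label{thm:eigen}
  Under Assumptions~\ref{a:local} and \ref{a:cross}, any $m$ nontrivial
  eigenvalues of $\P$ satisfy
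  \begin{align*}
    \frac1m\sum_{j=1}^m|\lambda_j|\leq r_m
    =1-\alpha+\sqrt{\frac{\alpha\epsilon}{m}}\,.
  \end{align*}
  In particular, for every $\delta>0$, at most $\alpha\epsilon/\delta^2$
  nontrivial eigenvalues have modulus $1-\alpha+\delta$ or more.
\end{theorem}

This improves on the bound $1-\alpha+\epsilon$ whenever $m>\alpha/\epsilon$, so
it also adds to what was known for $\epsilon<\alpha$.

For a nonreversible chain, eigenvalues alone say little about any fixed time.
The next result holds at all times. It says that the chain forgets everything
about its starting point except $m-1$ real numbers.

\begin{theorem}\label{thm:rank}
  Under Assumptions~\ref{a:local} and \ref{a:cross}, for all $m,n\geq1$ there
  are states $y_1,\dots,y_m$ and functions $c_1,\dots,c_m$, with $\sum_ic_i=1$
  and $|c_i|\leq\sqrt2$, such that
  \begin{align*}
    \sup_{x\in\X}\Big\|\P^n(x,\ccdot)-\sum_{i=1}^mc_i(x)\P^n(y_i,\ccdot)
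    \Big\|_{TV}\leq\sqrt{m+1}\;r_m^n\,.
  \end{align*}
  The same holds with $\P^n$ replaced by a product of $n$ different kernels,
  each satisfying the assumptions with its own $\P_\epsilon$.
\end{theorem}

\begin{remark}\label{rem:mass}
  The assumptions are symmetric in the two kernels, so both theorems apply to
  $\P_\epsilon$ as well. The proofs for $\P$ use only the inequalities
  \begin{align}\label{eq:onesided}
    [\P_\epsilon(x,\ccdot)-\P(x,\ccdot)]^+(\X)\leq\epsilon\,,\qquad
    [\P(x,\ccdot)-\P_\epsilon(y,\ccdot)]^+(\X)\leq1-\alpha\,,
  \end{align}
  and in this form the positive measures $\P_\epsilon(x,\ccdot)$ need not have
  mass one.
\end{remark}

\section{Understanding Through Volume}\label{sec:ellipsoid}

Both theorems come from a statement about a single step. If $F$ takes values in
the unit ball, then the least ellipsoid around the values of $\P F$ has
semi-axes whose mean is at most $r_m$. We write $\|A\|_1$ for the sum of the
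singular values of a matrix $A$.

\begin{theorem}\label{thm:volume}
  Suppose that \eqref{eq:onesided} holds for all $x,y$. Let
  $F,G\colon\X\to\R^m$ with $|F|\leq1$ and $G$ normalized. If $\P F=AG+b$ for a
  matrix $A$ and a vector $b$, then
  \begin{align}\label{eq:axes}
    \tfrac1m\|A\|_1\leq r_m\,.
  \end{align}
  Consequently, every $F\colon\X\to\R^m$ satisfies
  \begin{align}\label{eq:volume}
    \V(\P F)\leq r_m^m\,\V(F)\,.
  \end{align}
\end{theorem}

The proof is in Section~\ref{sec:weights}, apart from one lemma proved in
Section~\ref{sec:level}.

\subsection{Using the Contraction}\label{sec:using}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}]
  Consider first a $k$-dimensional invariant space of real functions modulo
  constants. A basis gives a map $F\colon\X\to\R^k$ whose range lies in no
  affine hyperplane. After an affine change of coordinates $F$ is normalized,
  and invariance gives $\P F=AF+b$. By Weyl's inequality and \eqref{eq:axes}
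  with $G=F$, the moduli of the eigenvalues on this space sum to at most
  $\|A\|_1\leq kr_k$.

  Given $\lambda_1,\dots,\lambda_m$, take corresponding generalized
  eigenvectors. Together with their iterates and complex conjugates they span a
  finite dimensional invariant space. Order the eigenvalues on this space by
  decreasing modulus, with the nonreal ones in adjacent conjugate pairs, and
  let $\Sigma_k$ be the sum of the first $k$ moduli. It suffices to show
  $\Sigma_m\leq mr_m$. If $k$ does not split a pair, the real Schur form gives
  a real invariant subspace carrying the first $k$ eigenvalues. Hence
  \begin{align*}
    \Sigma_k\leq k(1-\alpha)+\sqrt{k\alpha\epsilon}\,,
  \end{align*}
  and this is also true for $k=0$. If $m$ splits a pair, then $m-1$ and $m+1$
  do not, and $\Sigma_m=\frac12(\Sigma_{m-1}+\Sigma_{m+1})$. The result follows
  because the right hand side above is concave in $k$.
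\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
  Let $\M$ be the $n$-step kernel, and for $j\geq0$ put
  \begin{align*}
    D_j=\sup\big|\det\big(\M f_l(x_i)\big)_{0\leq i,l\leq j}\big|\,,
  \end{align*}
  where $f_0=1$ and the supremum is over all states $x_i$ and all
  $f_1,\dots,f_j\colon\X\to[0,1]$. Thus $D_0=1$.

  We first bound $D_m$. The range of $F=(f_1,\dots,f_m)$ lies in a ball of
  radius $\sqrt m/2$, so \eqref{eq:volume} gives
  $\V(\M F)\leq(\sqrt m\,r_m^n/2)^m$. If $\V(\M F)=0$, the determinant
  vanishes. Otherwise $\M F=AG+b$ with $G$ normalized, and the determinant
  equals $\sqrt m\det A$ times the determinant with rows $(m^{-1/2},G(x_i))$.
  Hadamard's inequality and $m+1\leq2^m$ give
  \begin{align*}
    D_m\leq\Big(\frac{\sqrt m\,r_m^n}{2}\Big)^m\sqrt m\,
    \Big(1+\frac1m\Big)^{\frac{m+1}2}
    =\frac{(m+1)^{\frac{m+1}2}}{2^m}\,r_m^{nm}\leq\eta^m\,,
  \end{align*}
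  where $\eta=\sqrt{(m+1)/2}\;r_m^n>0$.

  Let $j\in\{1,\dots,m\}$ be least such that $D_j\leq\eta^j$. Then
  $D_{j-1}\geq\eta^{j-1}>0$ and $D_j\leq\eta D_{j-1}$. Choose $y_1,\dots,y_j$
  and $f_1,\dots,f_{j-1}$ for which the determinant $D$ of $(\M f_l(y_i))$ has
  $|D|\geq D_{j-1}/\sqrt2$. Define $c_1,\dots,c_j$ by the linear system
  \begin{align*}
    \M f_l(x)=\sum_{i=1}^jc_i(x)\,\M f_l(y_i)\,,\qquad 0\leq l\leq j-1\,.
  \end{align*}
  The equation for $l=0$ reads $\sum_ic_i=1$, and Cramer's rule gives
  $|c_i|\leq D_{j-1}/|D|\leq\sqrt2$. Now add to the matrix a row for $x$ and a
  column for any $f\colon\X\to[0,1]$. Subtracting $c_i(x)$ times the row of
  $y_i$ from the new row, for each $i$, shows that
  \begin{align*}
    |D|\,\Big|\M f(x)-\sum_{i=1}^jc_i(x)\,\M f(y_i)\Big|\leq D_j
    \leq\sqrt2\,\eta\,|D|\,.
  \end{align*}
  Take the supremum over $f$, and set $c_i=0$ for $j<i\leq m$.
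\end{proof}

\subsection{Construction of the Weights}\label{sec:weights}

We will average Assumption~\ref{a:cross} over pairs of points drawn from the
measure $\sigma$ of Theorem~\ref{thm:john}. Nearby points may overlap by much
more than $\alpha$, so an unweighted average is wasteful. We use a weight which
vanishes on the diagonal.

Let $\sigma$ be a finitely supported probability measure on the unit sphere
satisfying \eqref{eq:john}, and let $U$ have law $\sigma$. We abbreviate
$\E[\ccdot\one_{\{U\in S\}}]$ to $\E[\ccdot;S]$. Fix $\theta\in(0,1]$, put
$\gamma=\theta m/(m+1)$, and define for unit vectors $x,z$
\begin{align*}
  W(x,z)=2(1-\gamma)\big(1-\langle x,z\rangle\big)
  +\gamma\big(1-\langle x,z\rangle^2\big)\geq0\,.
\end{align*}
By \eqref{eq:john}, for every unit vector $x$,
\begin{align}\label{eq:rowsum}
  \E\,W(x,U)=2(1-\gamma)+\gamma\big(1-\tfrac1m\big)=2-\theta\,.
\end{align}
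For a subset $S$ of the support of $\sigma$, let
\begin{align*}
  v_S=\E[U;S]\qquad\text{and}\qquad W_S(z)=\E[W(U,z);S]\,.
\end{align*}

\begin{lemma}\label{l:level}
  For every such $S$,
  \begin{align*}
    \E\Big[\min\Big(\frac1{m\theta},\,W_S(U)\Big);S^c\Big]
    \geq2|v_S|-\theta\,\sigma(S)\,.
  \end{align*}
\end{lemma}

If $T$ is a second subset, the left hand side is at most
$\sigma(T\setminus S)/(m\theta)+\E[W_S(U);T^c]$. Since
$\E\,W_S(U)=(2-\theta)\sigma(S)$ by \eqref{eq:rowsum}, the lemma implies
\begin{align}\label{eq:twosets}
  \E[W_S(U);T]\leq2\sigma(S)-2|v_S|+\frac{\sigma(T\setminus S)}{m\theta}\,.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
  Let $\sigma$ be given by Theorem~\ref{thm:john} for the closure of $G(\X)$.
  For each $x$ in its support choose states $\xi_k$ with $G(\xi_k)\to x$. The
  images of $\P(\xi_k,\ccdot)$ and $\P_\epsilon(\xi_k,\ccdot)$ under $F$ are
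  measures of mass at most $1+\epsilon$ on the closed unit ball. Along a
  subsequence they converge weakly, say to $p_x$ and $p_x^\epsilon$. Then $p_x$
  is a probability measure with mean $Ax+b$. The mass of the positive part of a
  signed measure does not increase under images or weak limits. So
  $[p_z^\epsilon-p_z]^+$ has mass at most $\epsilon$, and $[p_x-p_z^\epsilon]^+$
  has mass at most $1-\alpha$, for all $x,z$ in the support.

  Let $\omega$ be the sum of these finitely many measures, and use the same
  symbols for their densities with respect to $\omega$. For $w$ in the ball and
  a level $\ell>0$, put
  \begin{align*}
    S=S(w,\ell)=\{x:p_x(w)>\ell\}\,,\qquad
    T=T(w,\ell)=\{z:p_z^\epsilon(w)>\ell\}\,.
  \end{align*}
  Writing $\iint$ for integration against $\omega(dw)\,d\ell$, the facts just
  listed become
  \begin{gather*}
    \iint\one_{\{x\in S\}}=1\,,\qquad\iint w\,\one_{\{x\in S\}}=Ax+b\,,\\
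    \iint\one_{\{z\in T\setminus S\}}\leq\epsilon\,,\qquad
    \iint\one_{\{x\in S,\,z\in T\}}\geq\alpha\,.
  \end{gather*}
  Integrating \eqref{eq:twosets}, and using $W\geq0$ and \eqref{eq:rowsum} on
  the left, we obtain
  \begin{align}\label{eq:integrated}
    (2-\theta)\alpha\leq2-2\iint|v_S|+\frac{\epsilon}{m\theta}\,.
  \end{align}
  Let $O$ be an orthogonal matrix with $\tr(O^TA)=\|A\|_1$. Since $|w|\leq1$,
  \eqref{eq:john} gives
  \begin{align}\label{eq:trace}
    1=\iint\sigma(S)\geq\iint|v_S|\geq\iint\langle Ov_S,w\rangle
    =\E\langle OU,AU+b\rangle=\tfrac1m\|A\|_1\,.
  \end{align}
  If $m\alpha\leq\epsilon$, then $r_m\geq1$ and this already proves
  \eqref{eq:axes}. Otherwise take $\theta=\sqrt{\epsilon/(m\alpha)}$. Then
  \eqref{eq:integrated} and \eqref{eq:trace} give
  \begin{align*}
    \tfrac1m\|A\|_1\leq1-\alpha+\frac{\theta\alpha}2
    +\frac{\epsilon}{2m\theta}=r_m\,.
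  \end{align*}

  It remains to deduce \eqref{eq:volume}, for which we may assume
  $\V(\P F)>0$. Then $\V(F)>0$, since $\P$ preserves affine relations. As $\P$
  commutes with affine maps of $\R^m$, we may take $F$ normalized. Write
  $\P F=AG+b$ with $G$ normalized. The inequality of arithmetic and geometric
  means gives $\V(\P F)=|\det A|\leq(\|A\|_1/m)^m\leq r_m^m$.
\end{proof}

\subsection{Analysis of a Single Level}\label{sec:level}

We now prove Lemma~\ref{l:level}. After reducing to one dimension, we check
that each of the two terms in the minimum satisfies the bound with some room to
spare. The following fact, proved in Appendix~\ref{sec:quadratic}, then shows
that there is enough room for their minimum. Here $[y]^\pm=\max(\pm y,0)$.

\begin{lemma}\label{l:quadratic}
  Let $\nu$ be a finitely supported positive measure on $\R$ with moments
  $\nu_k=\int g^k\,\nu(dg)$, and let $\Gamma=\nu_0\nu_2-\nu_1^2$. If
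  $\phi(g)=b_2(g-g_0)^2-b_0$ with $b_2>0$, then
  \begin{align*}
    \int[\phi]^+d\nu\,\int[\phi]^-d\nu\leq b_2\,[b_0]^+\,\Gamma\,.
  \end{align*}
\end{lemma}

\subsubsection{Reduction to One Dimension}
If $v_S=0$ there is nothing to prove. Otherwise $t=\sigma(S)$ lies in $(0,1)$,
and $v_S=t\rho e$ with $e$ a unit vector and $0<\rho\leq1$. Write $V=1/m$, so
that $\theta=\gamma(1+V)$.

For unit vectors $x,z$, the number $1-\langle x,z\rangle^2$ is the squared
length of the projection of $x$ onto $z^\perp$. By Jensen's inequality,
$\E[1-\langle U,z\rangle^2;S]\geq t\rho^2(1-\langle e,z\rangle^2)$. Therefore
$W_S(z)\geq t\,h(\langle e,z\rangle)$, where
\begin{align*}
  h(g)=2(1-\gamma)(1-\rho g)+\gamma\rho^2(1-g^2)\,.
\end{align*}
Let $\nu$ be the image under $z\mapsto\langle e,z\rangle$ of the restriction of
$\sigma$ to $S^c$, and let $H=V/(\theta t)$. It is enough to prove
\begin{align}\label{eq:goal}
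  \int\min(H,h)\,d\nu\geq2\rho-\theta\,.
\end{align}
From \eqref{eq:john} and $\E[\langle e,U\rangle^2;S]\geq t\rho^2$ we have
\begin{align}\label{eq:moments}
  \nu_0=1-t\,,\qquad\nu_1=-t\rho\,,\qquad\nu_2\leq V-t\rho^2\,.
\end{align}
Put $\Delta=(1-t)V/t-\rho^2$. Then \eqref{eq:moments} gives
$0\leq\Gamma\leq t\Delta$. From $\Delta\geq0$ and $|\nu_1|\leq\nu_0$ we get
\begin{align}\label{eq:constraints}
  t\rho^2\leq(1-t)V\qquad\text{and}\qquad t(1+\rho)\leq1\,.
\end{align}

\subsubsection{Control of Each Term}
Define the two margins
\begin{align*}
  s_+=\int H\,d\nu-(2\rho-\theta)\,,\qquad s_-=\int h\,d\nu-(2\rho-\theta)\,.
\end{align*}
Since $(1-t)H=(\Delta+\rho^2)/\theta$,
\begin{align}\label{eq:splus}
  s_+=\frac{\Delta+(\rho-\theta)^2}{\theta}\geq\frac\Delta\theta\,.
\end{align}
For the other margin, \eqref{eq:moments} gives
\begin{align*}
  s_-&\geq2(1-\gamma)(1-t+t\rho^2)+\gamma\rho^2(1-t-V+t\rho^2)
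       -2\rho+\gamma(1+V)\\
     &=(1-\rho^2)\Big(\frac2{1+\rho}-L(\gamma)+\gamma t\rho^2\Big)\,,
\end{align*}
where $L(\gamma)=2(1-\gamma)t+\gamma(1-V+2t\rho^2)$. The function $L$ is
affine, and $0\leq\gamma\leq1/(1+V)$. At the two ends of this interval,
\eqref{eq:constraints} gives
\begin{align*}
  L(0)=2t\leq\frac2{1+\rho}\,,\qquad
  L\Big(\frac1{1+V}\Big)=\frac{2tV+1-V+2t\rho^2}{1+V}\leq1\leq\frac2{1+\rho}\,.
\end{align*}
Hence
\begin{align}\label{eq:sminus}
  s_-\geq\gamma t\rho^2(1-\rho^2)\,.
\end{align}

\subsubsection{Control of the Minimum}
Let $I_\pm=\int[H-h]^\pm d\nu$. Because
$\min(H,h)=H-[H-h]^+=h-[H-h]^-$,
\begin{align}\label{eq:both}
  \int\min(H,h)\,d\nu-(2\rho-\theta)=s_+-I_+=s_--I_-\,.
\end{align}
Completing the square gives $H-h(g)=\gamma\rho^2(g-g_0)^2-b_0$, with
$g_0=-(1-\gamma)/(\gamma\rho)$ and
\begin{align*}
  b_0=\frac1\gamma-\gamma(1-\rho^2)-H\leq\frac{1+V-V/t}{\theta}
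  =\frac{1-\rho^2-\Delta}{\theta}\leq\frac{1-\rho^2}{\theta}\,.
\end{align*}
Lemma~\ref{l:quadratic}, followed by \eqref{eq:splus} and \eqref{eq:sminus},
now yields
\begin{align*}
  I_+I_-\leq\gamma\rho^2\cdot\frac{1-\rho^2}{\theta}\cdot t\Delta
  \leq s_+s_-\,.
\end{align*}
Since $s_\pm\geq0$, we cannot have both $I_+>s_+$ and $I_->s_-$. So the common
value in \eqref{eq:both} is nonnegative. This proves \eqref{eq:goal}, and with
it Lemma~\ref{l:level}.\qed

\section{Sharpness}\label{sec:sharp}

Let $\Lambda_m(\alpha,\epsilon)$ be the supremum of
$\frac1m\sum_j|\lambda_j|-(1-\alpha)$ over all state spaces, all pairs of
Markov kernels satisfying Assumptions~\ref{a:local} and \ref{a:cross}, and all
choices of $m$ nontrivial eigenvalues of $\P$.

\begin{theorem}\label{thm:sharp}
  Let $\alpha+\epsilon\leq1$. For every $m\geq1$,
  \begin{align*}
    \frac19\min\Big(\alpha,\epsilon,\sqrt{\frac{\alpha\epsilon}m}\Big)
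    \leq\Lambda_m(\alpha,\epsilon)\leq
    \min\Big(\alpha,\epsilon,\sqrt{\frac{\alpha\epsilon}m}\Big)\,.
  \end{align*}
  If $m\leq\epsilon/\alpha$, then $\Lambda_m(\alpha,\epsilon)=\alpha$. If
  $\epsilon/\alpha$ is an integer, then
  \begin{align*}
    \lim_{m\to\infty}\sqrt m\,\Lambda_m(\alpha,\epsilon)
    =\sqrt{\alpha\epsilon}\,.
  \end{align*}
  All the lower bounds come from finite symmetric matrices with
  $\lambda_1=\dots=\lambda_m$.
\end{theorem}

\begin{proof}
  The three upper bounds come from $|\lambda_j|\leq1$,
  Theorem~\ref{thm:doeblin} and Theorem~\ref{thm:eigen}.

  For the lower bounds fix an integer $q\geq2$. By a \emph{block} we mean a
  finite set with uniform measure $\pi$, together with a symmetric stochastic
  matrix $K$ such that $K(x,\ccdot)\leq q\pi$ for all $x$. We want blocks with
  a large eigenvalue $\kappa$ on a $d$-dimensional space of mean zero
  functions. The identity on $q$ points is a block with $\kappa=1$ and $d=q-1$.

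  The other blocks are modeled on the strongly regular graphs of \cite{Wallis}
  and the Steiner frames of \cite{FMT}. Take a projective plane of prime power
  order $s$. It has $N=s^2+s+1$ points and $N$ lines, with $s+1$ points on each
  line. A state is a pair $(p,c)$, where $p$ is a point and $c$ assigns one of
  $q$ colors to each line through $p$. To take a step of $K$, choose a uniform
  point $p'$. If $p'\neq p$, keep the color of the line joining $p$ and $p'$.
  Give all remaining lines through $p'$ independent uniform colors. The density
  of $K$ with respect to $\pi$ is $1$ if $p'=p$. Otherwise it is $q$ or $0$,
  according to whether the two colorings agree on the joining line. So this is
  a block.

  For a line $L$ and a function $\chi$ on the colors with sum zero, let
  $f(p,c)=\chi(c(L))$ if $p\in L$, and $f(p,c)=0$ otherwise. When $p'\in L$,
  the new color of $L$ is uniform, unless $p\in L$ and $p'$ is one of the $s$
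  other points of $L$. Hence $Kf=(s/N)f$. Different lines give orthogonal
  functions, so we may take
  \begin{align*}
    \kappa=\frac{s}{s^2+s+1}\,,\qquad d=(q-1)(s^2+s+1)\,.
  \end{align*}

  Now let $\X$ consist of $k$ disjoint copies of a block, with uniform measures
  $\pi_1,\dots,\pi_k$. Put $\beta=\alpha/(1+q(k-1))$, and suppose that
  $(q-1)\beta\leq\epsilon$. For $x$ in the $i$-th copy define
  \begin{align*}
    \P(x,\ccdot)&=(1-\alpha)\delta_x+\beta K(x,\ccdot)
                  +q\beta\sum_{j\neq i}\pi_j\,,\\
    \P_\epsilon(x,\ccdot)&=(1-qk\beta)\delta_x+q\beta\sum_{j}\pi_j\,.
  \end{align*}
  These are symmetric Markov kernels, because
  $qk\beta=\alpha+(q-1)\beta\leq\alpha+\epsilon\leq1$. The measure
  $\P(x,\ccdot)-(1-\alpha)\delta_x$ has mass $\alpha$ and lies below
  $q\beta\sum_j\pi_j$, which gives Assumption~\ref{a:cross}. The two rows at
  $x$ share in addition the measure $(1-qk\beta)\delta_x$, which gives
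  Assumption~\ref{a:local}. Extending the eigenfunctions of each copy by zero,
  we see that $1-\alpha+\beta\kappa$ is a nontrivial eigenvalue of $\P$ of
  multiplicity at least $kd$. Thus
  \begin{align}\label{eq:example}
    \Lambda_m(\alpha,\epsilon)\geq\beta\kappa\qquad\text{whenever }m\leq kd\,.
  \end{align}

  If $\epsilon\geq\alpha$, take $k=1$ and $q-1=\lfloor\epsilon/\alpha\rfloor$,
  so that $\beta=\alpha$. If $\epsilon<\alpha$, take $q=2$ and the least $k$
  with $2k-1\geq\alpha/\epsilon$, so that $\epsilon/3\leq\beta\leq\epsilon$ and
  $k\beta\geq\alpha/2$. In both cases
  \begin{align*}
    (q-1)\beta\leq\epsilon\,,\qquad\beta\geq\tfrac13\min(\alpha,\epsilon)\,,
    \qquad\beta^2k(q-1)\geq\tfrac16\alpha\epsilon\,.
  \end{align*}
  Let $\tau=m/(k(q-1))$. If $\tau\leq1$, the identity block gives
  $\Lambda_m\geq\beta$. This includes the claim for $m\leq\epsilon/\alpha$. If
  $\tau>1$, let $s\geq2$ be a power of two with
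  $\sqrt\tau\leq s\leq2\sqrt\tau$. Then $kd\geq m$ and $\kappa\geq4/(7s)$, so
  \begin{align*}
    \Lambda_m\geq\frac{2\beta}{7\sqrt\tau}
    \geq\frac{2}{7\sqrt6}\sqrt{\frac{\alpha\epsilon}m}
    \geq\frac19\sqrt{\frac{\alpha\epsilon}m}\,.
  \end{align*}
  Finally, if $\epsilon/\alpha$ is an integer, then $\tau=m\alpha/\epsilon$.
  Let $s$ instead be the least prime with $s\geq\sqrt\tau$. The prime number
  theorem gives $s\sim\sqrt\tau$ as $m\to\infty$, and the bound
  \eqref{eq:example} is then asymptotic to
  $\alpha/\sqrt\tau=\sqrt{\alpha\epsilon/m}$.
\end{proof}

We do not know whether the limit in Theorem~\ref{thm:sharp} holds when
$\epsilon/\alpha$ is not an integer.

\section{Application to MCMC with label switching}\label{sec:mcmc}

The case $\epsilon\geq\alpha$ arises for a sampler which mixes well only up to
a symmetry. A Gibbs sampler for a mixture model, for instance, may almost never
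permute the labels of the components. A natural second chain is the permutation
sampler of \cite{FS}, which relabels at random after each step.

Let a group of order $N\geq2$ act measurably on $\X$, and let $\mathcal S$ be
the kernel which applies a uniformly chosen element of the group.

\begin{proposition}\label{prop:labels}
  Suppose that $a\in(0,1)$ and
  $\|\P\mathcal S(x,\ccdot)-\P\mathcal S(y,\ccdot)\|_{TV}\leq1-a$ for all
  $x,y$. Then the conclusions of Theorems~\ref{thm:eigen} and \ref{thm:rank}
  hold for $\P$ with
  \begin{align*}
    r_m=1-a+\sqrt{\frac{a(N-1)}m}\,.
  \end{align*}
\end{proposition}

\begin{proof}
  We check \eqref{eq:onesided} for $\P_\epsilon=N\P\mathcal S$, with
  $\epsilon=N-1$ and $\alpha=a$. The first inequality holds because
  $N\P\mathcal S\geq\P$. For the second, let $B$ be measurable and let $\bar B$
  be the union of its translates. Then
  $\mathcal S\one_{\bar B}=\one_{\bar B}\leq N\mathcal S\one_B$, and so
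  \begin{align*}
    \P(x,B)\leq\P\mathcal S(x,\bar B)\leq1-a+\P\mathcal S(y,\bar B)
    \leq1-a+N\P\mathcal S(y,B)\,.
  \end{align*}
  The result follows from Remark~\ref{rem:mass}.
\end{proof}

In practice one takes for $\P$ enough steps of the sampler to mix up to
relabeling. With $a=3/4$ we get $r_{12N}\leq1/2$. So apart from at most $12N$
modes, the sampler relaxes on the time scale of the unlabeled problem, however
rarely it switches labels. With $a=1-1/(2N)$ we get $r_N\leq1-1/(4N)$. So there
is a gap after the first $N$ eigenvalues, counting the trivial one, and $N$
cannot be lowered since the labels may never switch. Neither statement needs
reversibility, so both cover Gibbs samplers with a deterministic scan.

\begin{thebibliography}{99}

\bibitem{DHHK} M.~Demuth, F.~Hanauska, M.~Hansmann, and G.~Katriel.
Estimating the number of eigenvalues of linear operators on Banach spaces.
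\emph{J. Funct. Anal.}, 268, 2015. arXiv:1409.8569.

\bibitem{Dobrushin} R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains I.
\emph{Theory Probab. Appl.}, 1, 1956.

\bibitem{FMT} M.~Fickus, D.~G. Mixon, and J.~C. Tremain.
Steiner equiangular tight frames.
\emph{Linear Algebra Appl.}, 436, 2012.

\bibitem{FS} S.~Fr\"uhwirth-Schnatter.
Markov chain Monte Carlo estimation of classical and dynamic switching and
mixture models.
\emph{J. Amer. Statist. Assoc.}, 96, 2001.

\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
\emph{Contemp. Math.}, 280, 2001.

\bibitem{Hansmann} M.~Hansmann.
Perturbation determinants in Banach spaces, with an application to eigenvalue
estimates for perturbed operators.
\emph{Math. Nachr.}, 289, 2016. arXiv:1507.06816.

\bibitem{Hennion} H.~Hennion.
Quasi-compactness and absolutely continuous kernels.
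\emph{Probab. Theory Related Fields}, 139, 2007. arXiv:math/0606680.

\bibitem{John} F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}.
Interscience, 1948.

\bibitem{JM} J.~E. Johndrow and J.~C. Mattingly.
Coupling and decoupling to bound an approximating Markov chain.
arXiv:1706.02040, 2017.

\bibitem{Konig} H.~K\"onig.
\emph{Eigenvalue Distribution of Compact Operators}.
Birkh\"auser, 1986.

\bibitem{LOT} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan.
Multiway spectral partitioning and higher-order Cheeger inequalities.
\emph{J. ACM}, 61, 2014.

\bibitem{Miclo} L.~Miclo.
On hyperboundedness and spectrum of Markov operators.
\emph{Invent. Math.}, 200, 2015.

\bibitem{Wallis} W.~D. Wallis.
Construction of strongly regular graphs using affine designs.
\emph{Bull. Austral. Math. Soc.}, 4, 1971.

\bibitem{Wu} L.~Wu.
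Essential spectral radius for Markov semigroups (I): discrete time case.
\emph{Probab. Theory Related Fields}, 128, 2004.

\bibitem{YK} K.~Yosida and S.~Kakutani.
Operator-theoretical treatment of Markoff's process and mean ergodic theorem.
\emph{Ann. of Math.}, 42, 1941.

\end{thebibliography}

\appendix

\section{Proof of the quadratic lemma}\label{sec:quadratic}

\begin{proof}[Proof of Lemma~\ref{l:quadratic}]
  If $b_0\leq0$, then $\phi\geq0$. If $\Gamma=0$, then $\nu$ is carried by one
  point. In both cases one of the two integrals vanishes, so assume that
  $b_0>0$ and $\Gamma>0$.

  Let $\psi(g)=(1,g-g_0)^T$. The matrix $C=\int\psi\psi^Td\nu$ is positive
  definite with determinant $\Gamma$, and the two coordinates of
  $\xi=C^{-1/2}\psi$ are orthonormal in $L^2(\nu)$. We have $\phi=\xi^TB\xi$,
  where
  \begin{align*}
    B=C^{1/2}\begin{pmatrix}-b_0&0\\0&b_2\end{pmatrix}C^{1/2}\,,\qquad
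    \det B=-b_0b_2\Gamma<0\,.
  \end{align*}
  So the eigenvalues of $B$ are $\mu_+$ and $-\mu_-$, with $\mu_\pm>0$ and
  $\mu_+\mu_-=b_0b_2\Gamma$. In an orthonormal eigenbasis,
  $\phi=\mu_+\xi_+^2-\mu_-\xi_-^2$ with $\int\xi_\pm^2\,d\nu=1$. Hence
  $[\phi]^\pm\leq\mu_\pm\xi_\pm^2$, and $\int[\phi]^\pm d\nu\leq\mu_\pm$.
\end{proof}

\end{document}
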